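# Optimal rates of hybrid projection methods and the limits of accelerated Mann and CQ algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong and Yuan inserted conjugate gradient directions into the Mann and CQ algorithms. They saw no gain for the CQ algorithm and suggested that the projection step destroys the acceleration. We prove that, in the worst case, this happens for every hybrid projection method: every method that evaluates the mapping at projections of the initial point onto convex sets known, from nonexpansiveness alone, to contain the fixed points. For each $N$ there is an affine nonexpansive mapping on $\mathbb R^{N+1}$ on which all such methods still have a residual of order at least $N^{-1/2}$ after $N$ steps. The best iterate of the original CQ algorithm is therefore optimal in order within this class. For deterministic methods in infinite dimension, the bound survives, up to a logarithm, on a ball and with projection errors comparable to the target residual. For gradient steps of smooth convex functions, the optimal order in the same class is $N^{-2/3}$, and we give a strongly convergent algorithm that attains it. We also show that conjugate gradient directions with nonnegative parameters cannot improve the worst case of the Mann algorithm, even by a constant factor.

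**Keywords:** nonexpansive mapping; Mann algorithm; CQ algorithm; hybrid projection method; conjugate gradient direction; lower complexity bound

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $T$ is a nonexpansive self-mapping of a closed convex set $C\subset H$ with $\mathrm{Fix}(T)\ne\emptyset$. Unless we say otherwise, $C=H$. The initial point is $x_0$, and
$$R:=\operatorname{dist}(x_0,\mathrm{Fix}(T)).$$
We call $T$ a *gradient mapping* if $T=I-2\nabla f$, where $f$ is convex and $\nabla f$ is $1$-Lipschitz. After rescaling the function, this covers every gradient step of length $\lambda\in(0,2/L]$ for a convex function with $L$-Lipschitz gradient.

We study the following question.

**Problem 1.1** How small a residual $\|x_n-Tx_n\|$ can a modification of the Mann algorithm or of the CQ algorithm guarantee within $N$ steps?

The Mann algorithm [2] converges weakly. The CQ algorithm of Nakajo and Takahashi [3] obtains strong convergence by projecting $x_0$ onto outer approximations of $\mathrm{Fix}(T)$. This device goes back to Haugazeau [4] and underlies a large family of hybrid methods [5–8]. Following Sakurai and Iiduka [9], Dong and Yuan [1] carried conjugate gradient directions over from gradient mappings to both algorithms. Line search and inertial versions followed [10, 11]. In the experiments of [1] the Mann algorithm became faster but the CQ algorithm did not, and the authors suspected the projection.

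For unrestricted methods the best rate is known. Halpern's iteration converges strongly [12] and has residual at most $2R/(N+1)$ [13], which is optimal for deterministic methods [14]. For the CQ algorithm, the usual convergence proof gives only $O(R/\sqrt N)$ for the best iterate. Pang [15] gave slow examples for Haugazeau's algorithm, but these concern one algorithm, and his example with two half-spaces is solved exactly once both half-spaces are stored. Such examples leave open whether better directions or more memory could reach Halpern's rate. We know of no earlier lower bound, beyond those for unrestricted methods, that holds for all hybrid methods.

Our main results determine the optimal order for this class, which is defined in Section 2.

- For nonexpansive mappings, no hybrid method can guarantee a residual below $R/(42\sqrt N)$ in dimension $N+1$, whatever its memory and however it adapts (Theorem 4.1). Theorem 4.2 gives a version for a ball and inexact projections, which covers the accelerated CQ algorithm of [1].
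- For gradient mappings, the lower bound is $R/(42N^{2/3})$ (Theorem 4.1). A new hybrid method has residual at most $40R/n^{2/3}$ at every step $n\ge1$ on these mappings, and it converges strongly for every nonexpansive mapping (Theorem 5.1).

In particular, on gradient mappings every hybrid method has a worse guarantee than plain steep descent, whose residual is $O(R/N)$ for step length $1/L$ (see [16]).

We begin with the Mann algorithm, where a short argument gives the exact answer for nonnegative conjugate gradient parameters (Theorem 3.1). For related negative results on momentum, see [17] for fixed point iterations and [18, 19] for convex minimization.

## 2 Mathematical preliminaries

### 2.1 Hybrid sequences

Let $x_0,x_1,\dots$ be the points at which $T$ is evaluated. Put
$$r_n:=Tx_n-x_n,\qquad \Omega_n:=\{z\in H:\|Tx_k-z\|\le\|x_k-z\|\ \text{ for } 0\le k<n\}.$$
Clearly $\mathrm{Fix}(T)\subset\Omega_n$. Conversely, if $z\in\Omega_n$, the Kirszbraun–Valentine extension theorem [20] gives a nonexpansive mapping of $H$ that fixes $z$ and agrees with $T$ at $x_0,\dots,x_{n-1}$. Hence any set that is computed from these evaluations, and is guaranteed to contain $\mathrm{Fix}(T)$ for every nonexpansive $T$, must contain $\Omega_n$.

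**Definition 2.1** Let $V_n$ be the set of metric projections $P_Kx_0$, where $K$ ranges over the closed convex sets containing $\Omega_n$. The sequence $\{x_n\}$ is *hybrid* if $x_n\in V_n$ for all $n$. More generally, it is *hybrid with reach* $\rho\ge0$ if, for all $n$,
$$x_n=q_n+\sum_{k<n}c_{n,k}r_k,\qquad q_n\in V_n,\quad c_{n,k}\ge0,\quad \sum_{k<n}c_{n,k}\le\rho. \tag{1}$$

The basic example is the CQ algorithm
$$\begin{cases}C_n=\{z:\|Tx_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{2}$$
It is hybrid, because $x_n\in V_n$ implies $\Omega_n\subset Q_n$. Its relaxed forms and the shrinking projection method [7] are hybrid too. So is the method of [5] with exact resolvents and a constant parameter, with the reflected resolvent as $T$. The Ishikawa-type method of [8] also evaluates $T$ on the segment from $x_n$ to $Tx_n$, and it has reach $1$.

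### 2.2 Some lemmas

When $x_0=0$, we write
$$b_k:=\tfrac12\bigl(\|Tx_k\|^2-\|x_k\|^2\bigr)=\langle r_k,x_k\rangle+\tfrac12\|r_k\|^2,$$
so that $\Omega_n=\{z:\langle r_k,z\rangle\ge b_k \text{ for } k<n\}$.

**Lemma 2.1** *Let $x_0=0$.*

(i) *A point $q$ belongs to $V_n$ if and only if there are $w_k\ge0$ with*
$$q=\sum_{k<n}w_kr_k,\qquad \|q\|^2\le\sum_{k<n}w_kb_k .$$
*In that case $\|q\|\le R$.*

(ii) *Let $C$ be the closed ball of radius $R_0$ about $0$, and suppose that $\Omega_n$ meets its interior. If $q=P_K0$ for a closed convex set $K\supset C\cap\Omega_n$, then there are $w_k\ge0$ and $v\in H$ with*
$$q=\sum_{k<n}w_kr_k+v,\qquad \|q\|^2+R_0\|v\|\le\sum_{k<n}w_kb_k .$$

*Proof* A point $q$ is the projection of $0$ onto some closed convex superset of a set $E$ exactly when $\langle q,z\rangle\ge\|q\|^2$ for all $z\in E$. In both parts we may work in the span of $q$ and the $r_k$. The equivalence in (i) is then the affine Farkas lemma, and $\|q\|\le R$ follows from $\mathrm{Fix}(T)\subset\Omega_n$.

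For (ii), minimize $\langle q,z\rangle$ over $C$ subject to $\langle r_k,z\rangle\ge b_k$. These constraints are affine and hold at an interior point of $C$, so Lagrange multipliers $w_k\ge0$ exist [21, Theorem 28.2]. The minimum equals $\sum w_kb_k-R_0\|q-\sum w_kr_k\|$. □

The next two facts are standard.

**Lemma 2.2** (See [1, Lemmas 2.3 and 2.4]) *If $\|x_n-x_0\|\le R$ for all $n$ and $r_n\to0$, then $x_n\to P_{\mathrm{Fix}(T)}x_0$.*

**Lemma 2.3** (Compare [3]) *The sequence (2) converges strongly to $P_{\mathrm{Fix}(T)}x_0$, and*
$$\min_{n\le N}\|r_n\|\le \frac{2R}{\sqrt{N+1}}.$$

*Proof* Convergence is proved in [3]. From $x_{n+1}\in C_n$ we get $\|r_n\|\le2\|x_{n+1}-x_n\|$. From $x_{n+1}\in Q_n$ we get $\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2$. Hence $\sum_n\|r_n\|^2\le4R^2$. □

## 3 The Mann algorithm with conjugate gradient directions

After rescaling the direction, Algorithm 3.1 of [1] takes the form
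$$d_0=r_0,\qquad d_{n+1}=r_n+\beta_nd_n,\qquad x_{n+1}=x_n+t_nd_{n+1}. \tag{3}$$
We allow any $\beta_n\ge0$ and any real $t_n$, chosen in any way. This includes the Fletcher–Reeves rule with an arbitrary line search. The proof below uses the classical fact that recurrences of this type generate polynomials with real zeros.

**Theorem 3.1** *For each $N\ge1$ there is a rotation $T$ of $\mathbb R^2$ such that every sequence (3) with all $\beta_n\ge0$ satisfies*
$$\min_{n\le N}\|r_n\|\ge\frac{2R}{\sqrt{N+1}}\Bigl(\frac N{N+1}\Bigr)^{N/2}. \tag{4}$$

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. Let $Tx=e^{2i\vartheta}x$, where $\vartheta=\arcsin\bigl((N+1)^{-1/2}\bigr)$, and put $\lambda_0=1-e^{2i\vartheta}$. Define real polynomials by
$$p_0=s_0=1,\qquad s_{n+1}=p_n+\beta_ns_n,\qquad p_{n+1}(\lambda)=p_n(\lambda)-t_n\lambda s_{n+1}(\lambda).$$
Then $x_n=p_n(\lambda_0)x_0$, $p_n(0)=1$ and $\deg p_n\le n$.

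Let $\operatorname{Im}\lambda>0$. We claim that $p_n(\lambda)\neq0$ and that $\omega_n:=\lambda s_n(\lambda)/p_n(\lambda)$ lies in the open upper half-plane. This is clear for $n=0$. If it holds for $n$, then $\omega:=\lambda+\beta_n\omega_n$ lies in that half-plane. Thus $p_{n+1}(\lambda)=(1-t_n\omega)p_n(\lambda)\ne0$, and $\omega_{n+1}=\omega/(1-t_n\omega)$ lies there too.

Consequently $p_n$ is a product of $n$ factors $1-c\lambda$ with real $c$. Each number $1-c\lambda_0$ lies on the line through $1$ and $e^{2i\vartheta}$, so its modulus is at least $\cos\vartheta$. Therefore $\|r_n\|\ge2R\sin\vartheta\cos^n\vartheta$, which gives (4). □

Gu and Yang [22] proved that for $\beta_n=0$ and $t_n=1/2$, and for every nonexpansive $T$, the residual $\|r_N\|$ is at most the right-hand side of (4). This choice is therefore exactly minimax optimal in the family (3) with $\beta_n\ge0$.

## 4 Lower bounds for CQ-type algorithms

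### 4.1 Exact projections

**Theorem 4.1** *Let $N\ge1$, $\rho\ge0$, $H=\mathbb R^{N+1}$ and $x_0=0$.*

(i) *There is an affine nonexpansive mapping with $R>0$ for which every hybrid sequence with reach $\rho$ satisfies*
$$\min_{n\le N}\|r_n\|\ge\frac{R}{42(1+\rho)N^{1/2}}.$$

(ii) *There is an affine gradient mapping with $R>0$ for which every hybrid sequence with reach $\rho$ satisfies*
$$\min_{n\le N}\|r_n\|\ge\frac{R}{42(1+\rho)N^{2/3}}.$$

The mapping combines a slow drift in one coordinate with a chain of the kind used in classical lower bounds [14, 23]. The chain has a different role here. Every fixed advance along the drift forces a certain affine functional of the chain to grow by a constant factor, and a chain of length $N$ cannot support that growth.

*Proof* **The mapping.** Let $\nu=1/2$ in case (i) and $\nu=2/3$ in case (ii). Put
$$\kappa=1+\rho,\qquad \tau=5N^\nu,\qquad t=\kappa\tau,\qquad \sigma=\frac1{2\sqrt N},\qquad a(\zeta)=1-\frac{\zeta}{4t}.$$
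Let $S$ be the shift on $\mathbb R^N$, with $Se_l=e_{l+1}$ for $l<N$ and $Se_N=0$. Take $B=S$ in case (i) and $B=(S+S^{\mathsf T})/2$ in case (ii). On $\mathbb R\times\mathbb R^N$ define
$$T(\zeta,u)=\bigl(\zeta+a(\zeta),\,Bu+\sigma e_1\bigr).$$
This mapping is nonexpansive. In case (ii) its linear part is symmetric, so it is a gradient mapping.

The unique fixed point is $(4t,u^*)$. The $l$th coordinate of $u^*$ is $\sigma$ in case (i) and $2\sigma(1-l/(N+1))$ in case (ii). Thus $\|u^*\|\le1$ and
$$R\le4t+1\le4.2\,t=21\kappa N^\nu. \tag{5}$$
Write $x_n=(\zeta_n,u_n)$ and $r_n=(a_n,r_n')$, where $a_n=a(\zeta_n)$. By (5), it suffices to prove that $\zeta_n\le2t$ for all $n\le N$, since then $\|r_n\|\ge a_n\ge1/2$.

**The functional.** Put $s=4/t$ and define $h\in\mathbb R^N$ by
$$h_l=(1+s)^{l-1}\ \text{ in case (i)},\qquad h_l=\frac{\sinh l\vartheta}{\sinh\vartheta}\ \text{ in case (ii)},$$
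where $\vartheta>0$ and $\cosh\vartheta=1+s$. In both cases $h_1=1$ and $\langle h,Be_l\rangle=(1+s)h_l$ for $l<N$. Let
$$\phi(\zeta,u):=1+\frac s\sigma\langle h,u\rangle .$$

By (1) and Lemma 2.1(i), $x_m$ is a nonnegative combination of $r_0,\dots,r_{m-1}$. Hence $u_m\in\operatorname{span}\{e_1,\dots,e_m\}$, and so $\langle h,r_k'\rangle=\sigma\phi(x_k)$ for $k<N$. It follows that
$$\phi\Bigl(\sum_{k<N}c_kr_k\Bigr)=1+s\sum_{k<N}c_k\phi(x_k) \tag{6}$$
for all real $c_k$. By induction, $\phi(x_m)\ge\phi(q_m)\ge1$ for $m\le N$, with $q_m$ as in (1).

**Forced growth.** Suppose that $n\le N$ is the first index with $\zeta_n>2t$. For $k<n$ we have $a_k\ge1/2$. Hence also $\zeta_k\ge0$ and $a_k\le1$. We prove by induction that
$$\phi(q_m)\ge e^{(\zeta_m-t)/\kappa}\qquad(m\le n). \tag{7}$$
This is clear if $\zeta_m\le t$. Otherwise, write $q_m=(\xi,u)=\sum_{k<m}w_kr_k$ as in Lemma 2.1(i). Then
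$$\xi=\sum_k w_ka_k\ge\zeta_m-\rho\ge\tfrac45t\ge4.$$
The numbers $\pi_k:=w_ka_k/\xi$ form a probability vector. Put $\bar\zeta=\sum\pi_k\zeta_k$.

The second component of $T$ is nonexpansive and fixes $u^*$. Therefore
$$b_k\le a_k\bigl(\zeta_k+\tfrac12\bigr)+\langle r_k',u^*\rangle,$$
and Lemma 2.1(i) gives
$$\xi^2\le\xi\bigl(\bar\zeta+\tfrac12\bigr)+\langle u,u^*\rangle-\|u\|^2\le\xi\bigl(\bar\zeta+\tfrac12\bigr)+\tfrac14 .$$
Hence $\bar\zeta\ge\xi-1\ge\zeta_m-\kappa$. Now use (6), the bound $w_k\ge\xi\pi_k$, the induction hypothesis and Jensen's inequality:
$$\phi(q_m)\ge s\xi\sum_k\pi_ke^{(\zeta_k-t)/\kappa}\ge3.2\,e^{(\bar\zeta-t)/\kappa}\ge e^{(\zeta_m-t)/\kappa}.$$
This proves (7). In particular, $\phi(q_n)>e^\tau$.

**The contradiction.** Since $\|q_n\|\le R$, (5) gives $\phi(q_n)\le1+34\sqrt N\|h\|$. In case (i),
$$\sqrt N\|h\|\le Ne^{4N/\tau}=(\tau/5)^2e^{0.16\tau}.$$
In case (ii), $h_l\le le^{(l-1)\vartheta}$ and $\vartheta\le\sqrt{2s}$, so
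$$\sqrt N\|h\|\le N^2e^{N\sqrt{8/\tau}}\le(\tau/5)^3e^{0.26\tau}.$$
In both cases we obtain
$$1<e^{-\tau}+34(\tau/5)^3e^{-0.74\tau}.$$
The right-hand side decreases on $[5,\infty)$ and is below $0.85$ at $\tau=5$. This is a contradiction. □

**Remark 4.1** Averaging or otherwise postprocessing the evaluations does not help. Let $\tilde a$ equal $a$ on $(-\infty,2t]$, equal $1/2$ on $[2t,6t]$, and equal $2-\zeta/(4t)$ beyond $6t$. The corresponding mapping $\tilde T$ is nonexpansive, and it is a gradient mapping in case (ii). It agrees with $T$ at $x_0,\dots,x_N$ and has a fixed point of norm at most $2R$. Every point of $H$ has residual at least $1/2$ for $T$ or for $\tilde T$.

### 4.2 Bounded domains and inexact projections

The preceding proof needs the iterates to be exact nonnegative combinations of residuals. A method can escape this restriction by perturbing its iterates, or by using a known bound on the domain. We now allow both.

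**Assumption 4.1** The space $H$ is infinite-dimensional, $C$ is the closed ball of radius $R_0$ about $x_0$, and $\delta\ge0$. For every nonexpansive $T:C\to C$, a deterministic algorithm produces points $x_n\in C$ such that

(A1) $x_n$ depends on $T$ only through $Tx_0,\dots,Tx_{n-1}$;

(A2) $\|x_n-P_{K_n}x_0\|\le\delta$ for some closed convex set $K_n\supset C\cap\Omega_n$.

The accelerated CQ algorithm [1, (13)], with its bound on the directions fixed in advance, satisfies this with $\delta=0$. Indeed, the proof there that a fixed point $p$ lies in $C_n\cap Q_n$ uses only $p\in C$ and $\|Tx_k-p\|\le\|x_k-p\|$ for $k\le n$.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. Let Assumption 4.1 hold, let $0<\varepsilon\le R_0/2$, and suppose that $(\varepsilon+\delta)\log^2(R_0/\varepsilon)\le cR_0$. Then there is a nonexpansive $T:C\to C$ such that*
$$\|r_n\|\ge\varepsilon\qquad\text{for all }\ n\le\frac{c\,R_0^2}{\varepsilon(\varepsilon+\delta)\log^2(R_0/\varepsilon)} .$$

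*Proof* Translate and rescale so that $x_0=0$ and $\varepsilon=1/2$. Put
$$t=\frac{R_0}8,\qquad \kappa=1+\delta,\qquad j=\lceil\log_2t\rceil,\qquad L=30\kappa(j+1).$$
If $c$ is small enough, then $t\ge2$ and
$$3(j+1)L\le t. \tag{8}$$
Define also
$$\sigma=\sqrt{\kappa L/t},\qquad \ell=\lfloor t/L\rfloor,\qquad J+1=\lfloor\kappa t/(4L)\rfloor,\qquad N=\ell(J+1).$$
Then $N\ge t^2/(14400\,\kappa(j+1)^2)$. It suffices to obtain $\|r_n\|\ge1/2$ for all $n<N$.

**Step 1. The model mapping.** We use a new chain for each stretch of length $L$ of the drift. Put $Z_i=t+iL$ for $0\le i\le\ell$, so that $t\le Z_i\le2t$. For $1\le i\le \ell$, let $\psi_i$ equal $0$ on $(-\infty,Z_{i-1}]$, equal $\sigma$ on $[Z_i,\infty)$, and be affine in between. Then $\sum_i\psi_i^2\le\kappa$.

Let $a(\zeta)=1-\zeta/(4t)$, and let $S$ be the shift on $\mathbb R^{J+1}$ with basis $e_0,\dots,e_J$. On $\mathbb R\times(\mathbb R^{J+1})^\ell$ define
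$$T_0\bigl(\zeta,(u^{(i)})_i\bigr)=\Bigl(\zeta+a(\zeta),\ \bigl(Su^{(i)}+\psi_i(\zeta)e_0\bigr)_i\Bigr).$$
This mapping is nonexpansive, because $e_0$ is orthogonal to the range of $S$, the intervals on which the $\psi_i$ vary do not overlap, and
$$\Bigl(1-\frac1{4t}\Bigr)^2+\frac{\sigma^2}{L^2}\le1 .$$
Also $\|T_00\|=1$. The point $x^*$ with $\zeta=4t$ and all other coordinates equal to $\sigma$ is fixed, and $\|x^*\|^2\le16t^2+\kappa(J+1)\le17t^2$.

**Step 2. Hiding the coordinates.** We take $T=P_CUT_0U^*$, where the linear isometric embedding $U$ is built by the usual resisting oracle argument [24].

Run the algorithm up to $x_N$, treating the coordinates that belong to unchosen columns of $U$ as zero. Choose a column of $U$ when the corresponding coordinate of some $T_0U^*x_m$ is first nonzero. Take it to be a unit vector orthogonal to $x_0,\dots,x_m$ and to the columns already chosen. At the end, choose the remaining columns in the same way, orthogonal to $x_0,\dots,x_N$. By (A1), this is the true run on $T$. Moreover, a coordinate of $U^*x_m$ can be nonzero only if it was nonzero in some $T_0U^*x_k$ with $k<m$.

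From now on, the coordinates of $x$ mean those of $U^*x$. Let $\zeta_m$ be the first coordinate of $x_m$, and put $a_m=a(\zeta_m)$. Since $Ux^*\in K_m$, (A2) gives $\|x_m\|\le6t$. Thus $\|T_0U^*x_m\|\le6t+1<R_0$, so $P_C$ has no effect on any evaluation. If $\zeta_k\le2t$, then $1/2\le a_k\le5/2$ and
$$b_k\le a_k\zeta_k+\tfrac12a_k^2+\tfrac12\kappa\le a_k(\zeta_k+3\kappa). \tag{9}$$

Let $n_i$ be the first index $m\le N$ with $\zeta_m>Z_i$, or $\infty$ if there is none. We shall prove
$$n_i\ge n_{i-1}+J+1\qquad(1\le i\le\ell). \tag{10}$$
Then $n_\ell\ge N$, so $\|r_n\|\ge a_n\ge1/2$ for $n<N$, as required.

Suppose that (10) fails for some $i$. Put $n=n_i$ and $Z=Z_i$. The $i$th block of $x_m$ vanishes for $m\le n_{i-1}$. After that, its coordinates become available in order, at most one per step. Hence the last coordinate of this block vanishes for all $m\le n$.

**Step 3. What the projection implies.** For $m\le n$ put
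$$D_m=\max\{Z-\zeta_m,0\},\qquad E_m=D_m+5\kappa,\qquad \Theta=\frac{Z+3\kappa}{a(Z)}\ge t .$$
Note that $D_k=Z-\zeta_k$ for $k<n$, and $D_n=0$. We claim that for each $m\le n$ there are numbers $\omega_k\ge0$, $k<n$, such that
$$\Bigl\|x_m-\Theta\sum_k\omega_kr_k\Bigr\|\le E_m,\qquad 1-\frac{3E_m}t\le\sum_k\omega_k\le1,\qquad \sum_k\omega_kD_k\le E_m. \tag{11}$$

Write $q=P_{K_m}0=\sum w_kr_k+v$ as in Lemma 2.1(ii), and put $\xi=\sum w_ka_k$. Then $0\le\xi\le\|q\|+\|v\|$.

If $q\neq0$, then (9) and Lemma 2.1(ii) show that $\xi>0$. With $\pi_k=w_ka_k/\xi$ and $\Lambda=\sum\pi_k\zeta_k+3\kappa$, they give $\Lambda>0$ and
$$\|q\|^2+R_0\|v\|\le\xi\Lambda\le(\|q\|+\|v\|)\Lambda .$$
Since $\Lambda\le Z+3\kappa\le R_0/2$, we get $\frac12R_0\|v\|\le\|q\|(\Lambda-\|q\|)$. Thus $\|q\|\le\Lambda\le R_0/2$, and then
$$\|q\|+\|v\|\le\Lambda=Z+3\kappa-\sum_k\pi_kD_k. \tag{12}$$
If $q=0$, take $w=0$, $v=0$, and let $\pi$ be the unit mass at $k=0$. Then (12) and the relation $w_k=\pi_k\xi/a_k$ still hold.

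In either case $\|q\|\ge\zeta_m-\delta\ge Z-D_m-\kappa$. So (12) yields
$$\|v\|+\sum_k\pi_kD_k\le D_m+4\kappa.$$
In particular, $\|x_m-\sum w_kr_k\|\le E_m$. Taking first coordinates gives $\xi\ge Z-D_m-E_m$. Together with (12), this shows that $0\le Z+3\kappa-\xi\le2E_m$. Put
$$\omega_k:=\frac{w_k}\Theta=\pi_k\cdot\frac{\xi}{Z+3\kappa}\cdot\frac{a(Z)}{a_k}.$$
The last two factors lie in $[0,1]$. They are at least $1-2E_m/t$ and $1-D_k/(2t)$, respectively. This proves (11).

**Step 4. Forced growth of the moments.** If $x$ has first coordinate $\zeta$ and $i$th block $(u_0,\dots,u_J)$, put
$$M_{-1}(x)=\psi_i(\zeta),\qquad M_p(x)=\sum_{l=0}^J\binom lp u_l\quad(p\ge0).$$
The last coordinate of the block vanishes at $x_k$ for $k<n$. So Pascal's rule gives
$$M_p(r_k)=M_{p-1}(x_k)\qquad(p\ge0,\ k<n). \tag{13}$$
Since $\sqrt{J+1}\le\sigma t/(2L)$ and $J\le t/2$, the linear functionals $M_p$, $p\ge0$, satisfy
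$$\|M_p\|\le\sqrt{J+1}\,(t/2)^p\le\frac{\sigma\Theta^{p+1}}{2^{p+1}L}. \tag{14}$$

Let $A_{-1}=1/L$ and $A_p=A_{p-1}+3/t+2^{-p-1}/L$. We prove by induction on $p$ that
$$M_p(x_m)\ge\sigma\Theta^{p+1}\Bigl(1-A_p\bigl(D_m+5\kappa(p+1)\bigr)\Bigr)\qquad(m\le n). \tag{15}$$
For $p=-1$ this follows from the definition of $\psi_i$. For $p\ge0$, use (11), (13), (14) and the induction hypothesis:
$$\begin{aligned}\frac{M_p(x_m)}{\sigma\Theta^{p+1}}&\ge\sum_k\omega_k\bigl(1-A_{p-1}(D_k+5\kappa p)\bigr)-\frac{E_m}{2^{p+1}L}\\&\ge1-\frac{3E_m}t-A_{p-1}(E_m+5\kappa p)-\frac{E_m}{2^{p+1}L}.\end{aligned}$$
This implies (15).

By (8), $A_j\le3/L$. Hence (15), with $m=n$ and $p=j$, gives $M_j(x_n)\ge\sigma\Theta^{j+1}/2$. On the other hand, (14), $\|x_n\|\le6t$ and $2^j\ge t$ give $M_j(x_n)\le3\sigma\Theta^{j+1}/L$. Since $L\ge30$, this is a contradiction, and (10) follows. □

## 5 An optimal hybrid algorithm for gradient mappings

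We now show that the exponent $2/3$ in Theorem 4.1(ii) is attained. The idea is to apply the conjugate gradient recursion to whole half-spaces, that is, to their offsets as well as their normals. Put
$$g_n:=\tfrac12r_n,\qquad G_n:=\bigl(g_n,\ \langle g_n,x_n-x_0\rangle+\|g_n\|^2\bigr)\in H\times\mathbb R .$$

**Algorithm 5.1** Set $\tau_1=1/4$ and $D_1=Z_1=\tau_1G_0$. For $n\ge1$, put $\alpha_n=(1+\tau_n)^{-1/2}$ and compute
$$\begin{cases}Y_n=(y_n,\eta_n):=(Z_n+\alpha_nD_n)/(1+\alpha_n),\\ x_n:=x_0+y_n,\\ D_{n+1}:=(1-\alpha_n)D_n+\alpha_n\tau_nG_n,\\ Z_{n+1}:=\dfrac{\tau_n}{1+\tau_n}(Y_n+G_n),\\ \tau_{n+1}:=\tau_n+\alpha_n/50.\end{cases}\tag{16}$$
At each step make two tests:

(T1) before accepting $x_n$, check that $\|y_n\|^2\le\eta_n$;

(T2) after evaluating $Tx_n$, check that $\tau_n\|r_n\|\le4\|y_n\|$.

At the first failure, stop using (16) and continue with the iterates of (2), started at $x_0$.

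The point $x_0+y_n$ is the projection of $x_0$ onto $\{z:\langle y_n,z-x_0\rangle\ge\|y_n\|^2\}$, and (T1) certifies that this set contains $\Omega_n$.

For a gradient mapping, the vector part of (16) is Nesterov's method [23], applied to a slowly changing Tikhonov regularization. Such combinations are known from work on minimum norm solutions [25]. What must be shown here is that, at the speed chosen in (16), the iterates remain hybrid.

In the next two lemmas, $x_0=0$, $T=I-2\nabla f$ is a gradient mapping, and (16) is run without the tests. We write $z_n$ and $d_n$ for the vector parts of $Z_n$ and $D_n$, and put
$$\Phi_n=\tau_nf+\tfrac12\|\cdot\|^2,\qquad p_n=\operatorname{argmin}\Phi_n,\qquad \gamma_n=\|\nabla f(p_n)\|=\|p_n\|/\tau_n .$$
Comparing $\Phi_n$ at $p_n$ and at the nearest minimizer of $f$ gives $\|p_n\|\le R$. Monotonicity of $\nabla f$ and the Cauchy–Schwarz inequality give $\gamma_1\le\|g_0\|$ and $(\|p_{n+1}\|-\|p_n\|)(\gamma_{n+1}-\gamma_n)\le0$. Since $\tau_{n+1}>\tau_n\ge1/4$, it follows that
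$$\gamma_{n+1}\le\gamma_n\le\frac{\tau_{n+1}}{\tau_n}\gamma_{n+1},\qquad \frac{\tau_{n+1}}{\tau_n}\le1+0.08\alpha_n. \tag{17}$$
Put $\Delta_n=\alpha_n/50$. The function $\Phi_{n+1}$ is $1$-strongly convex and $\nabla\Phi_{n+1}(p_n)=\Delta_n\nabla f(p_n)$. Hence
$$\|p_{n+1}-p_n\|\le\Delta_n\gamma_n,\qquad 2\Phi_{n+1}(p_n)-2\Phi_{n+1}(p_{n+1})\le\Delta_n^2\gamma_n^2. \tag{18}$$

**Lemma 5.1** *For every $n\ge1$, the points $z_n,d_n,y_n,z_{n+1},d_{n+1}$ lie within $\gamma_n/10$ of $p_n$.*

*Proof* Define
$$e_n(z,d):=\bigl(2\Phi_n(z)-2\Phi_n(p_n)+\|d-p_n\|^2\bigr)^{1/2}.$$
This quantity bounds both $\|z-p_n\|$ and $\|d-p_n\|$. Below we omit the index $n$ and write $z^+,d^+,\tau^+$ for the next values.

We first recall the standard estimate for one Nesterov step. With $v=\nabla\Phi(y)$, we have
$$z^+=y-\alpha^2v,\qquad d^+=(1-\alpha)d+\alpha y-\alpha v.$$
The function $\Phi$ is $1$-strongly convex and its gradient is $\alpha^{-2}$-Lipschitz. Therefore
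$$\Phi(z^+)\le(1-\alpha)\Phi(z)+\alpha\Phi(p)+\langle v,(1-\alpha)(y-z)+\alpha(y-p)\rangle-\tfrac\alpha2\|y-p\|^2-\tfrac{\alpha^2}2\|v\|^2 .$$
Convexity of the squared norm gives
$$\|d^+-p\|^2\le(1-\alpha)\|d-p\|^2+\alpha\|y-p\|^2-2\alpha\langle v,(1-\alpha)d+\alpha y-p\rangle+\alpha^2\|v\|^2 .$$
Add twice the first inequality to the second. The inner products cancel, because $y-z+\alpha(y-d)=0$. Thus
$$e_n(z^+,d^+)^2\le(1-\alpha)\,e_n(z,d)^2. \tag{19}$$

Next we change the regularization. Let $A=2\Phi_n(z^+)-2\Phi_n(p)$, so that $A\ge\|z^+-p\|^2$. From $\Phi_{n+1}=\frac{\tau^+}\tau\Phi_n-\frac\Delta{2\tau}\|\cdot\|^2$ we get
$$2\Phi_{n+1}(z^+)-2\Phi_{n+1}(p)\le\frac{\tau^+}\tau A+2\Delta\gamma\sqrt A .$$
Together with (18) and the triangle inequality in $\mathbb R^2$, this gives
$$e_{n+1}(z^+,d^+)\le\sqrt{\tau^+/\tau}\;e_n(z^+,d^+)+\sqrt2\,\Delta\gamma. \tag{20}$$

If $e_n(z,d)\le\gamma_n/10$, then (17), (19) and (20) yield
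$$\begin{aligned}e_{n+1}(z^+,d^+)&\le\Bigl(\tfrac1{10}(1+0.08\alpha)^{3/2}(1-\alpha)^{1/2}+0.031\alpha\Bigr)\gamma_{n+1}\\&\le\Bigl(\tfrac1{10}(1-0.37\alpha)+0.031\alpha\Bigr)\gamma_{n+1}\le\frac{\gamma_{n+1}}{10}.\end{aligned}$$
At the start, $z_1=d_1=-\tau_1\nabla f(0)$ and $p_1=-\tau_1\nabla f(p_1)$. So $\|z_1-p_1\|\le\tau_1\|p_1\|=\gamma_1/16$, and
$$e_1(z_1,d_1)\le\sqrt{2+\tau_1}\,\frac{\gamma_1}{16}\le\frac{\gamma_1}{10}.$$
By induction, $e_n(z_n,d_n)\le\gamma_n/10$ for all $n$. The lemma follows from this, (19), and the fact that $y_n$ is a convex combination of $z_n$ and $d_n$. □

**Lemma 5.2** *Both (T1) and (T2) hold for every $n\ge1$.*

*Proof* Since $\tau_n\ge1/4$, the five points of Lemma 5.1 have norms between $0.6\tau_n\gamma_n$ and $1.4\tau_n\gamma_n$. Also $0.9\gamma_n\le\|g_n\|\le1.1\gamma_n$, because $g_n=-\nabla f(y_n)$. Hence $\tau_n\|r_n\|\le2.2\tau_n\gamma_n\le4\|y_n\|$, which is (T2).

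For (T1), consider the linear functional $W_n(v,\eta):=\eta-\langle v,p_n\rangle$ on $H\times\mathbb R$. We have
$$W_n(G_n)=\|g_n\|^2+\langle g_n,y_n-p_n\rangle\ge0.72\gamma_n^2. \tag{21}$$
We prove by induction that
$$W_n(D_n)\ge0.6\,\tau_n\gamma_n^2,\qquad W_n(Z_n)\ge0.3\,\tau_n\gamma_n^2. \tag{22}$$
For $n=1$ this follows from $W_1(G_0)\ge\|g_0\|(\|g_0\|-\gamma_1/4)\ge0.75\gamma_1^2$.

If (22) holds at $n$, then $W_n(Y_n)\ge(0.3+0.15\alpha_n)\tau_n\gamma_n^2$. The pair $Z_{n+1}$ is a convex combination of $Y_n$ and $\tau_nG_n$. So (16) and (21) give
$$W_n(D_{n+1})\ge(0.6+0.12\alpha_n)\tau_n\gamma_n^2,\qquad W_n(Z_{n+1})\ge(0.3+0.15\alpha_n)\tau_n\gamma_n^2 .$$
By (18), replacing $W_n$ by $W_{n+1}$ lowers each left-hand side by at most $0.028\alpha_n\tau_n\gamma_n^2$. By (17), $\tau_{n+1}\gamma_{n+1}^2\le(1+0.08\alpha_n)\tau_n\gamma_n^2$. Thus (22) holds at $n+1$.

Finally,
$$\eta_n-\|y_n\|^2=W_n(Y_n)-\langle y_n,y_n-p_n\rangle\ge(0.3-0.14)\tau_n\gamma_n^2\ge0,$$
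which is (T1). □

**Theorem 5.1** *Let $T:H\to H$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$. Then Algorithm 5.1 generates a hybrid sequence that converges strongly to $P_{\mathrm{Fix}(T)}x_0$. If $T$ is a gradient mapping, then no test fails and*
$$\|x_n-Tx_n\|\le\frac{40R}{n^{2/3}}\qquad(n\ge1).$$

*Proof* Take $x_0=0$. Then $G_k=\frac12(r_k,b_k)$, and $Y_n$ is a nonnegative combination of $G_0,\dots,G_{n-1}$. By Lemma 2.1(i), every point that passes (T1) belongs to $V_n$. The iterates of (2) remain hybrid when earlier evaluations are added, because these only shrink $\Omega_n$. So the whole sequence is hybrid.

Since $\tau_n\ge1/4$,
$$\tau_{n+1}^{3/2}\ge\tau_n^{3/2}+\frac{3}{100}\sqrt{\frac{\tau_n}{1+\tau_n}}\ge\tau_n^{3/2}+\frac{3}{100\sqrt5}.$$
Hence $\tau_n\ge n^{2/3}/18$.

If a test fails, convergence follows from Lemma 2.3. Otherwise $\|x_n\|\le R$ and $\|r_n\|\le4R/\tau_n\to0$, so Lemma 2.2 applies.

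For a gradient mapping, Lemma 5.2 shows that no test fails. Its proof gives
$$\|r_n\|\le2.2\gamma_n\le\frac{2.2R}{\tau_n}\le\frac{40R}{n^{2/3}}.\qquad\square$$

## 6 Concluding remarks

The table lists the optimal dimension-free orders of the smallest residual after $N$ evaluations. The second row is proved above: the lower bounds are Theorem 4.1, and the upper bounds are Lemma 2.3 and Theorem 5.1.

| Methods | Nonexpansive mappings | Gradient mappings |
|---|---|---|
| All deterministic methods | $R/N$ [13, 14] | $R/N^2$ (see [16]) |
| Hybrid methods (Definition 2.1) | $R/N^{1/2}$ | $R/N^{2/3}$ |

For general nonexpansive mappings, the explanation proposed in [1] is thus correct in the worst-case sense. No choice of directions, and no amount of memory, removes the cost of the projection. The cost does not come from strong convergence, which Halpern's iteration also has. These results do not exclude gains on particular problems, such as those reported in [1] for the Mann algorithm.

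The results have three limits.

- The bound for gradient mappings concerns outer approximations justified by nonexpansiveness alone. It does not cover cuts that use function values or cyclic monotonicity.
- Inertial CQ methods [11] evaluate $T$ at extrapolated points. Theorem 4.2 covers them only when the length of the extrapolation is bounded by $\delta$.
- Theorem 3.1 needs $\beta_n\ge0$. With a negative parameter, two steps of (3) can reach the center of the rotation used there. We do not know whether parameters of both signs can improve the order $N^{-1/2}$ for all nonlinear nonexpansive mappings.
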